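# Collapse and a Sharp Exploration Threshold in Online Set-valued Classification with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit Class-specific Conformal Prediction (BCCP) trains a classifier and calibrates one threshold per class while learning only whether each guessed label was correct. Its coverage guarantee assumes that every label is guessed with probability bounded away from zero. Its softmax policy, however, draws the guess from the classifier being trained. We ask whether such a learner keeps itself exploring, and how much exploration it needs. For multinomial logistic regression with noisy labels and a regular design, we prove that the softmax policy collapses almost surely, for every constant learning rate and every initialization. The classifier eventually predicts a single class for all inputs. This class changes only $\log^*T+O(1)$ times in $T$ rounds, and the coverage of every class has lower limit zero. We then show that stability is decided by whether an arm with large log-loss $\ell$ is pulled with probability above or below $\eta\|\nabla\ell\|^2/(2\ell)$, where $\eta$ is the learning rate. When the softmax policy is supplemented by $\kappa$ times this probability, class-specific coverage converges to the prescribed level if and only if $\kappa\ge1$.

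## 1. Introduction

A prediction set is useful in a high-stakes decision only if it contains the truth at the advertised rate. In diagnosis, this should hold for each disease separately. When labels are confirmed through one test at a time, the learner also decides what it will get to see. A disease that the model has ruled out is no longer tested for, so the resulting errors may never reach the calibration step.

Online conformal prediction (Gibbs & Candès, 2021) controls long-run coverage by adjusting a threshold after every observation. Wang & Qiao (2024) brought this idea to bandit feedback. Their method, BCCP, divides both the cross-entropy gradient and the threshold update by the probability of the pulled arm, which makes both unbiased. They prove an $O(T^{-1/2})$ coverage rate when the arm probabilities have a positive floor, and they propose the model's own softmax output as a policy.

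Later work retains the floor. Wang & Qiao (2025) use a softmax-type policy and assume bounded importance weights. Qiao et al. (2026) obtain minimax coverage rates for propensity-weighted calibration in terms of the floor, and explicitly exclude vanishing propensities. For a learned policy, though, the existence of a floor is a property of the training dynamics. To our knowledge, it has not been asked whether these dynamics maintain one, or what can replace it.

Our contributions are as follows: (1) we prove that BCCP with the softmax policy collapses with probability one for logistic regression with any number of classes and covariates, and with positive probability for any network whose last hidden layer takes values in $[0,1]^d$; (2) we describe the collapsed regime, in which the classes take turns in a fixed cyclic order, for periods that grow like a tower of exponentials; (3) we give a policy that imposes no floor and still attains the $O(T^{-1/2})$ coverage rate; (4) we show that its exploration probability is sharp, including the constant, both for the training loss and for coverage.

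Section 2 gives the setting and related work. Section 3 states the main results, Section 4 bounds the time to collapse in an example, and Section 5 concludes. Proofs are in Appendix A.

## 2. Preliminary

### 2.1. Bandit Class-specific Conformal Prediction

Let $(X_t,Y_t)$ be i.i.d. with labels in $[K]$, where $K\ge2$ and every class has positive probability. Let $\mathcal F_t$ contain everything up to round $t$, including the hidden labels.

The hidden layers of a network map $X_t$ to a feature $U_t\in Q:=[0,1]^d$, with $d\ge0$. This map may be any $\mathcal F_{t-1}$-measurable function, so the hidden layers may be frozen or trained in any way. The last layer $W^t$ has rows $w^t_k$ and defines the logits
$$z_k^t(u)=\langle w_k^t,\phi(u)\rangle,\qquad \phi(u)=(1,u).$$
Write $\hat p_t$ for the softmax of $z^{t-1}(U_t)$, and $\ell_{t,k}=-\log\hat p_t(k)$. Put $B=d+1$, so that $1\le\langle\phi(u),\phi(v)\rangle\le B$ on $Q$.

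In round $t$, the learner computes scores $s_{t,k}\in[0,1]$ and reports $\widehat{\mathcal C}_t=\{k:s_{t,k}\ge\tau_k^{t-1}\}$. It then draws an arm $A_t\sim\pi_t$ and observes whether $A_t=Y_t$. If $A_t=Y_t=k$, we call the round a *hit* on $k$. Define
$$\Delta_{t,k}=\frac{\mathbb 1\{A_t=Y_t=k\}}{\pi_t(k)},\qquad \Delta_t=\sum_k\Delta_{t,k}.$$
Starting from a fixed $W^0$ and $\tau^0_k=0$, Algorithm 1 of Wang & Qiao (2024) performs the updates
$$W^t=W^{t-1}+\eta_1\Delta_t\,(e_{A_t}-\hat p_t)\,\phi(U_t)^\top,\tag{1}$$
$$\tau_k^t=\tau_k^{t-1}+\eta_2\Delta_{t,k}\bigl(\alpha-\mathbb 1\{k\notin\widehat{\mathcal C}_t\}\bigr).\tag{2}$$
Here $\alpha\in(0,1)$ and $\eta_1,\eta_2>0$. The *softmax policy* is $\pi_t=\hat p_t$, and the *softmax score* is $s_{t,k}=\hat p_t(k)$.

With $T_k=\sum_{t\le T}\mathbb 1\{Y_t=k\}$, the empirical coverage and its gap are
$$\mathrm{Cvg}_k(T)=\frac1{T_k}\sum_{t\le T}\mathbb 1\{Y_t=k\in\widehat{\mathcal C}_t\},\qquad \mathrm{CvgGap}_k(T)=|\mathrm{Cvg}_k(T)-(1-\alpha)|.$$
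We set the gap to zero when $T_k=0$.

Update (1) preserves the average row of $W$, and this row does not affect $\hat p_t$. We subtract it, so that $\sum_kz_k^t=0$. Let $R_t=\max_k\|z_k^t\|_\infty$, where $\|\cdot\|_\infty$ is the supremum norm on $Q$.

The negative results use the following assumptions.

**Assumption 1.** $\mathbb P(Y=k\mid X)\ge q>0$ for all $k$.

**Assumption 2.** For some $\mu>0$ and all $t$, the law of $U_t$ given $\mathcal F_{t-1}$ has a density on $Q$ between $\mu$ and $1/\mu$. This is vacuous when $d=0$.

Both hold for a correctly specified multinomial logistic regression with covariates $U_t=X_t$ uniform on $Q$.

### 2.2. Importance Weights and On-policy Learning

Large importance weights are known to make gradient steps overshoot (Karampatziakis & Langford, 2011). Fagan & Iyengar (2018) meet a related instability in unbiased softmax optimization.

The closest failure theorems concern policy optimization. Chung et al. (2021) and Mei et al. (2021) show that the natural policy gradient with on-policy importance weights converges to a suboptimal arm with positive probability. In contrast, the ordinary softmax policy gradient explores enough by itself in a bandit, at every constant learning rate (Mei et al., 2024). The failure studied here differs from the former in three ways: it has probability one, it occurs for a convex objective with covariates, and the policy converges to no arm.

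## 3. Towards the Exploration Threshold

We first identify a set of models that the softmax policy can never leave. We then show that this set is reached, and finally determine how much exploration keeps the learner stable.

### 3.1. The Cross-entropy Update under the Softmax Policy

Let $\pi_t=\hat p_t$, and suppose that round $t$ is a hit on $y$. For $j\ne y$, define the *transfer* from $j$ to $y$ as
$$m_{t,j}=\eta_1\frac{\hat p_t(j)}{\hat p_t(y)}=\eta_1\exp\bigl(z^{t-1}_j(U_t)-z^{t-1}_y(U_t)\bigr).\tag{3}$$
For each $j\neq y$, update (1) subtracts $m_{t,j}\langle\phi(U_t),\phi(\cdot)\rangle$ from $z_j$ and adds it to $z_y$. The *size* of the hit is $m_t=\sum_{j\ne y}m_{t,j}=\eta_1(\Delta_t-1)$. In particular, $R_t\le R_{t-1}+Bm_t$.

Let $g_0\ge1$ be the least number such that $\eta_1e^g\ge16Bg$ for all $g\ge g_0$. The *margin* of a class $a$ is $g=\min_{j\ne a}\min_Q(z_a-z_j)$. The model is *locked on $a$* if $g\ge g_0$ and $R\le4Bg$. A hit is *decisive* if $m_t\ge\max\{4R_{t-1},2g_0\}$.

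**Proposition 3.1.** *Under the softmax policy, a decisive hit on $y$ locks the model on $y$, with margin at least $m_t/2$ and $R_t\le2Bm_t$. If the model is locked on $a$ with margin $g$, then a hit on $a$ preserves the lock and increases the margin. A hit on any other class has size at least $\eta_1e^g$ and is decisive.*

Indeed, after a decisive hit we have $z_y-z_j\ge m_t-2R_{t-1}\ge m_t/2\ge g_0$ on $Q$, and $R_t\le m_t/4+Bm_t$. In a locked model, a hit on $a$ raises $g$ by at least $m_t$ and raises $R$ by at most $Bm_t$. Any other hit has $m_t\ge m_{t,a}\ge\eta_1e^g\ge16Bg\ge\max\{4R_{t-1},2g_0\}$.

Thus every correction of a locked model overshoots into a stronger lock on another class.

### 3.2. The Collapse of Coverage

Let $t_1$ be the time of the first decisive hit, and let $a_1$ be its class. Recursively, let $t_{n+1}$ be the first hit after $t_n$ on a class other than $a_n$, and let $a_{n+1}$ be that class. We call the rounds $t_n<t\le t_{n+1}$ the $n$-th *reign*, and $a_n$ its *leader*. Recall that $\log^*T$ is the number of logarithms needed to bring $T$ down to at most $1$.

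**Theorem 3.2.** *Run (1)–(2) with the softmax policy, any $\eta_1>0$ and any $W^0$. Under Assumption 1, $\mathbb P(t_1<\infty)>0$. Under Assumptions 1 and 2, $\mathbb P(t_1<\infty)=1$. Under Assumption 1, the following hold almost surely on $\{t_1<\infty\}$.*

1. *Every reign is finite. Throughout reign $n$, the model gives probability $1-o(1)$ to $a_n$ as $n\to\infty$, uniformly over inputs.*
2. *The number of reigns begun by time $T$ is $\log^*T+O(1)$. Eventually any $K$ consecutive leaders are distinct.*
3. *With the softmax score and $\eta_2\le1$, we have $\widehat{\mathcal C}_t\subseteq\{a_n\}$ throughout reign $n$, for all large $n$. Consequently,*
$$\liminf_{T\to\infty}\mathrm{Cvg}_k(T)=0\quad\text{for every }k\in[K].$$
*Moreover, there is a constant $C$ such that, at every large $T$, all but at most two classes have $\mathrm{Cvg}_k(T)\le(\log T)^C/T$.*

The theorem does not contradict the guarantee of Wang & Qiao (2024). It shows that the softmax policy destroys the floor on which that guarantee rests, and that the conclusion then fails too, although every update remains unbiased.

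The main difficulty is the probability-one statement, since the weights might grow forever through hits that are never decisive. We show that sustained growth requires transfers between classes with very different logit functions. Such transfers always carry a risk of a decisive hit, and these risks are not summable.

### 3.3. The Critical Exploration Probability

Let $G_{t,k}=\|e_k-\hat p_t\|^2\|\phi(U_t)\|^2\le2B$ be the squared norm of the last-layer gradient of $\ell_{t,k}$. Define
$$\gamma_{t,k}=\frac{\eta_1G_{t,k}}{2\ell_{t,k}}.$$
Let $H_t\in[0,\log K]$ be the entropy of $\hat p_t$. We have $\langle W^{t-1},(e_y-\hat p_t)\phi(U_t)^\top\rangle=H_t-\ell_{t,y}$. Hence, under any policy, a hit on $y$ changes the squared Frobenius norm by
$$\|W^t\|^2-\|W^{t-1}\|^2=2\eta_1\Delta_t\Bigl[H_t+\ell_{t,y}\Bigl(\frac{\gamma_{t,y}}{\pi_t(y)}-1\Bigr)\Bigr].\tag{4}$$
For a large loss, the sign is governed by the ratio $\pi_t(y)/\gamma_{t,y}$. This motivates Algorithm 1, which reduces to the softmax policy when $\kappa=0$.

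> **Algorithm 1: BCCP with Inverse-loss Exploration**
>
> **Require:** $\kappa\ge0$, learning rates $\eta_1,\eta_2$, initial weights and a score function.
>
> For $t=1,2,\dots$:
> 1. Receive $X_t$ and report $\widehat{\mathcal C}_t$.
> 2. Set $\epsilon_{t,k}=\min\{1/(2K),\ \kappa\gamma_{t,k}\}$ for each $k$.
> 3. Pull $A_t$ from $\pi_t(k)=\epsilon_{t,k}+\bigl(1-\sum_j\epsilon_{t,j}\bigr)\hat p_t(k)$.
> 4. Apply (1) and (2).

The rule resembles inverse-gap weighting (Abe & Long, 1999; Foster & Rakhlin, 2020), applied to logits in place of rewards. The inequality $\pi_t(k)\ge\gamma_{t,k}$ says that the effective step $\eta_1/\pi_t(k)$ is at most twice the Polyak step $\ell_{t,k}/G_{t,k}$ (Polyak, 1969).

**Theorem 3.3.** *Let $\kappa\ge1$, and let the policy satisfy $\pi_t(k)\ge\max\{\epsilon_{t,k},\hat p_t(k)/2\}$, as Algorithm 1 does. Then, for any score and every $k$, $\mathrm{CvgGap}_k(T)\to0$ almost surely, and*
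$$\mathbb E\bigl[(T_k\,\mathrm{CvgGap}_k(T))^2\bigr]=\begin{cases}O(T),&\kappa>1,\\ O(T^{3/2}),&\kappa=1.\end{cases}$$
*If $\kappa>1$ and $\ell_t^*$ is the cross-entropy of a fixed last layer $W^*$ on $(U_t,Y_t)$, then*
$$\sum_{t\le T}\mathbb E\,\ell_{t,Y_t}\le\frac{\kappa}{\kappa-1}\Bigl(\sum_{t\le T}\mathbb E\,\ell^*_t+\frac{\|W^0-W^*\|^2}{2\eta_1}+2KB\eta_1T\Bigr).\tag{5}$$

Theorem 3.3 uses neither Assumption 1 nor Assumption 2. For $\kappa>1$, it gives a coverage gap of order $T^{-1/2}$ in probability without a floor. The variance of the importance weights is controlled by the loss, and the policy keeps the expected average loss bounded.

For the converse, call a policy *subcritical* if it has two properties:

- There are constants $\kappa'<1$ and $\ell_0$ such that $\pi_t(k)\le\kappa'\gamma_{t,k}$ whenever $\ell_{t,k}\ge\ell_0$.
- For each $L$, $\pi_t(k)$ is bounded below by a positive constant whenever $\ell_{t,k}\le L$.

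Examples are the softmax policy at any fixed temperature, and Algorithm 1 with $\kappa<1$.

**Theorem 3.4.** *Suppose Assumptions 1 and 2 hold.*

1. *Under every subcritical policy, $\frac1T\sum_{t\le T}\ell_{t,Y_t}\to\infty$ almost surely.*
2. *Under Algorithm 1 with $0<\kappa<1$ and any score, almost surely some class has $\limsup_T\mathrm{CvgGap}_k(T)>0$.*

Combining the three theorems gives the exact threshold.

**Corollary 3.5.** *Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with the softmax score and $\eta_2\le1$. Then*
$$\mathbb P\bigl(\mathrm{Cvg}_k(T)\to1-\alpha\text{ for all }k\bigr)=\begin{cases}1,&\kappa\ge1,\\0,&0\le\kappa<1.\end{cases}$$

The critical value of $\kappa$ does not depend on the distribution, the dimension, the number of classes or $\alpha$.

## 4. An Example

Theorem 3.2 is asymptotic, and one might expect collapse to take a time exponential in $1/\eta_1$. With one rare class, polynomial time suffices.

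**Proposition 4.1.** *Let $K=2$, $d=0$, $W^0=0$, and $\mathbb P(Y=2)/\mathbb P(Y=1)=\eta_1/\log(1/\eta_1)$. For all small $\eta_1$, the softmax policy satisfies $\mathbb P(t_1\le3\eta_1^{-3})\ge0.1$.*

## 5. Conclusion

Unbiased updates do not suffice for BCCP when the arms are drawn from the model being trained. The softmax policy locks the model on one class at a time, and each class repeatedly loses all of its coverage. Exploration proportional to the inverse log-loss restores the guarantee, and the required constant is exact.

Our results concern plain stochastic gradient descent on the last layer at a constant rate, which is how BCCP is stated. They do not cover the Adam and mini-batch implementation in the experiments of Wang & Qiao (2024). The collapse proof uses bounded nonnegative features with an intercept, and we have not verified Assumption 2 for trained hidden layers. Signed features, adaptive optimizers and the exact rate at $\kappa=1$ remain open.

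## Impact Statements

This work is theoretical. The failure it describes is hard to detect in deployment, because the uncovered classes are those for which no confirmation arrives.

## A. Proofs

Write $\eta=\eta_1$. The positive constants $c,C$ may change between occurrences and depend only on the fixed parameters. The volume of a subset of $Q$ is denoted by $|\cdot|$.

### A.1. Four Lemmas

**Lemma A.1.** *Suppose Assumption 1 holds and the policy is subcritical. For every $r$ there are $n$ and $c_r>0$ such that, whenever $R_t\le r$, the conditional probability that $R$ exceeds $r$ within $n$ rounds is at least $c_r$. Hence $\sup_tR_t=\infty$ almost surely.*

*Proof.* While $R\le r$, all model probabilities are at least $e^{-2r}/K$. A hit on class $1$ then has conditional probability bounded below, and it raises $z_1(0)$ by at least $\eta e^{-2r}/K$. A bounded number of consecutive such hits forces $R>r$. ∎

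The potential in the next lemma is in the spirit of the cluster functions of Graf (1990).

**Lemma A.2.** *Let $x_1,\dots,x_K\in\mathbb R$ undergo a sequence of moves. Each move changes two of the numbers and preserves their sum, and these two are within $\theta>0$ of each other both before and after the move. Then each $x_k$ stays within $2K\theta$ of its initial value.*

*Proof.* Fix $k$, and let $b$ be the initial value of $x_k$ plus $2K\theta$. For $S\subseteq[K]$ with $n$ elements, put
$$f(S)=\sum_{i\in S}(x_i-b)+\theta n^2.$$
If $S$ maximizes $f$, then removing or adding one element shows that
$$x_i\ge b-(2n-1)\theta\quad(i\in S),\qquad x_j\le b-(2n+1)\theta\quad(j\notin S).$$
So no maximizer, before or after a move, separates the moving pair. The move leaves $f$ unchanged on all these sets, and hence the maximizers never change. By the first inequality, $k$ initially belongs to no maximizer. By the second, $x_k\le b$ forever. Reflection gives the lower bound. ∎

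The next two lemmas concern the softmax policy. A transfer from $j$ to $y$ in round $t$ is *$r$-distant* if $\|z_j^{t-1}-z_y^{t-1}\|_\infty>r$. Note that any round without a decisive hit satisfies
$$R_t\le5B\max\{R_{t-1},g_0\}.\tag{6}$$

**Lemma A.3.** *There is $\Gamma=\Gamma(K,B)\ge5B$ with the following property. Let $r\ge\max\{g_0,\eta\}$. Consider an interval of rounds that starts with $R\le5Br$, contains no decisive hit, and whose $r$-distant transfers sum to at most $r$. Then $R\le\Gamma r$ at its end.*

*Proof.* **Step 1: small hits.** Let $\sigma\ge r$, and take a subinterval in which all hits have size less than $\sigma$. We claim that each $z_k$ moves by at most $11KB\sigma$ in supremum norm over this subinterval.

Fix $v\in Q$ and perform the transfers one at a time. Let $x_k$ be $z_k(v)$ minus the accumulated effect of the distant transfers of the subinterval. Then $|x_k-z_k(v)|\le Br$, and the $x_k$ change only through transfers that are not distant. Before and after such a transfer from $j$ to $y$,
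$$|x_j-x_y|\le r+2B\sigma+2Br\le5B\sigma.$$
Lemma A.2 bounds the displacement of $x_k$ by $10KB\sigma$, which proves the claim.

**Step 2: large hits.** Put $\sigma_i=(100KB)^{K+1-i}r$ for $i\in[K]$. Let $b_1$ be the first hit in the interval of size at least $\sigma_1$. Let $b_i$ be the first hit in the interval after $b_{i-1}$ of size at least $\sigma_i$. We show that $b_K$ does not exist.

Let $y_i$ be the class hit in round $b_i$, and let $j_i$ have the largest logit at $U_{b_i}$ before the update. If $j_i=y_i$, then (3) bounds the size by $K\eta<\sigma_i$. So $j_i\ne y_i$. The transfer from $j_i$ is the largest in its round, so it is at least $\sigma_i/K>r$. It therefore cannot be distant, and $\|z_{j_i}-z_{y_i}\|_\infty\le r$ before the update.

Define
$$\delta_k=\min_{u\in Q}\bigl(\max_lz_l(u)-z_k(u)\bigr).$$
Just before round $b_i$, we have $\delta_{j_i}=0$ and $\delta_{y_i}\le r$. Just after it, $\delta_{j_i}\ge\sigma_i-r$, because $z_{y_i}$ has risen by at least $\sigma_i$ everywhere.

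In round $b_i$, the function $\max_lz_l$ falls by at most $Br$ at any point. Indeed, a class distant from $y_i$ loses at most $Br$, and the old logit of every other class lies below the new $z_{y_i}$. Since only $z_{y_i}$ rises, each $\delta_k$ with $k\ne y_i$ falls by at most $Br$. Strictly between $b_{l-1}$ and $b_l$, each $\delta_k$ falls by at most $22KB\sigma_l$, by Step 1.

Induction on $l>i$ now shows that, just before round $b_l$,
$$\delta_{j_i}\ge\sigma_i-r-KBr-22KB\sum_{h>i}\sigma_h\ge\sigma_i/2>r,$$
and hence that $j_i\notin\{j_l,y_l\}$. If $b_K$ existed, then $j_1,\dots,j_K,y_K$ would be $K+1$ distinct classes, which is impossible.

**Step 3: conclusion.** There are at most $K-1$ rounds $b_i$. By (6), each multiplies $\max\{R,r\}$ by at most $5B$. The other rounds form at most $K$ subintervals, each of which adds at most $11KB\sigma_1$ to $R$. As $\sigma_1/r$ depends only on $K$ and $B$, the lemma follows. ∎

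**Lemma A.4.** *Suppose Assumptions 1 and 2 hold. Let $\lambda_t$ be the conditional probability of a decisive hit in round $t$, given $\mathcal F_{t-1}$. Let $F_t(r)$ be the sum of the $r$-distant transfers in that round if it is a non-decisive hit, and zero otherwise. For all large $r$, on $\{R_{t-1}\le\Gamma r\}$,*
$$\mathbb E[F_t(r)\mid\mathcal F_{t-1}]\le C\,r\log r\cdot\lambda_t.$$

*Proof.* Let $p_k(u)$ be the softmax of $z^{t-1}(u)$, and let $\ell_k=-\log p_k$. Put $L=\log(1+4\Gamma r/\eta)$ and $\mathcal S_k=\{u:L<\ell_k(u)\le L+1\}$. A hit with loss above $L$ has size above $4\Gamma r$, so it is decisive. Therefore, for every $k$,
$$\lambda_t\ge q\mu\int_Qp_k\mathbb 1\{\ell_k>L\}\ge q\mu e^{-L-1}|\mathcal S_k|.\tag{7}$$

Fix a distant pair $(j,y)$, and let $\mathcal D=\{u:\ell_j(u)\le L,\ \ell_y(u)\le L\}$. By (3) and (7), transfers from $j$ to $y$ contribute to the expectation at most
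$$\frac\eta\mu\int_Qp_j\mathbb 1\{\ell_y\le L\}\le C\bigl(\lambda_t+|\mathcal D|\bigr).$$
It remains to bound $|\mathcal D|$. On $\mathcal D$ we have $|z_j-z_y|\le L<r$, so $\mathcal D$ is empty if $d=0$.

Let $d\ge1$. Since $\mathcal D$ is symmetric in $j$ and $y$, we may assume that $z_j(v)-z_y(v)>r$ for some $v\in Q$. For $u\in\mathcal D$, set $u_\theta=(1-\theta)u+\theta v$, and let $\theta_0=(2L+1)/r\le1/2$. Then $\ell_y(u_0)\le L$, whereas
$$\ell_y(u_{\theta_0})\ge(z_j-z_y)(u_{\theta_0})\ge-L+\theta_0r=L+1.$$
The map $\theta\mapsto\ell_y(u_\theta)$ is $4\Gamma r$-Lipschitz. Hence $u_\theta\in\mathcal S_y$ for a set of $\theta\in[0,\theta_0]$ of length at least $1/(4\Gamma r)$.

For fixed $\theta\le1/2$, the set of $u$ with $u_\theta\in\mathcal S_y$ has volume at most $2^d|\mathcal S_y|$. Fubini's theorem and (7) give
$$|\mathcal D|\le4\Gamma r\,\theta_0\,2^d|\mathcal S_y|\le CLe^L\lambda_t\le C\,r\log r\cdot\lambda_t.$$
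Summing over the distant pairs completes the proof. ∎

### A.2. Proof of Theorem 3.2

**Positive probability.** By Assumption 1, the first $N$ rounds are hits on class $1$, followed by a hit on class $2$, with positive probability. Let $S$ be the total size of the first $N$ hits. Throughout them $R\le R_0+BS$, so (3) gives $S\ge N\eta e^{-2(R_0+BS)}$. Thus $S\to\infty$ as $N\to\infty$, uniformly in the features. The hit on class $2$ has size at least $\eta e^{S-2R_0}$, which is decisive for large $N$.

**Probability one.** Take $r_0\ge R_0$ large enough for Lemmas A.3 and A.4. Let $r_n=\Gamma^nr_0$ and $J_n=\min\{t:R_t>r_n\}$. These times are almost surely finite by Lemma A.1.

For $J_n<t\le J_{n+1}$, put $\xi_t=F_t(r_n)/(r_n\log r_n)$, and put $\xi_t=0$ for $t\le J_0$. The index $n$ is determined by $\mathcal F_{t-1}$, and $R_{t-1}\le\Gamma r_n$. Lemma A.4 gives
$$\mathbb E\sum_{t\le t_1}\xi_t\le C\,\mathbb E\sum_{t\le t_1}\lambda_t=C\,\mathbb P(t_1<\infty)\le C.$$

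On $\{t_1=\infty\}$, (6) gives $R_{J_n}\le5Br_n$, while $R_{J_{n+1}}>\Gamma r_n$. By Lemma A.3, the terms $F_t(r_n)$ with $J_n<t\le J_{n+1}$ sum to more than $r_n$. On this event, therefore,
$$\sum_t\xi_t\ge\sum_n\frac1{\log r_n}=\infty.$$
Hence $\mathbb P(t_1=\infty)=0$.

From now on we use only Assumption 1, and we work on $\{t_1<\infty\}$.

**Part 1.** Let $V_n$ be the sum of all transfers in reign $n$ that come from classes other than $a_n$, including those in the last round of the reign. Consider one round of the reign, and condition on the past and on $X_t$. By (3), its expected contribution to $V_n$ is at most $\eta(1-\hat p_t(a_n))$. Its probability of ending the reign is at least $q(1-\hat p_t(a_n))$. The sum of these ending probabilities over the reign has expectation at most one, so
$$\mathbb E[V_n\mid\mathcal F_{t_n}]\le\eta/q.$$

In an infinite reign, every transfer is counted in $V_n<\infty$. Then $R$ stays bounded, and the ending probabilities have infinite sum. This has probability zero, so all reigns are finite. By Markov's inequality and the Borel–Cantelli lemma,
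$$V_n\le n^2\quad\text{for all large }n.\tag{8}$$

Write $M_n=m_{t_n}$. By Proposition 3.1, the margin in reign $n$ is at least $M_n/2$, and
$$M_{n+1}\ge\eta e^{M_n/2}\ge8M_n.$$
Thus $M_n\ge8^{n-1}$. Every class other than $a_n$ has model probability at most $e^{-M_n/2}$ on $Q$, which proves Part 1.

**Part 2: the number of reigns.** For $t_n\le t<t_{n+1}$ we have $R_t\le2BM_n+BV_n$. By (8), this is at most $3BM_n$ for large $n$. Hence $M_{n+1}\le\eta Ke^{6BM_n}$.

While $R\le3BM_n$, each round ends the reign with conditional probability at least $qe^{-6BM_n}/K$. By the Borel–Cantelli lemma, $t_{n+1}-t_n\le e^{7BM_n}$ for all large $n$.

Conversely, each round of the reign is a hit on $a_n$ with conditional probability at least $q/K$. It ends the reign with conditional probability at most $Ke^{-M_n/2}$. So, for each $i$, the $i$-th hit ends the reign with probability at most $Ce^{-M_n/2}$, given $\mathcal F_{t_n}$. A union bound and the Borel–Cantelli lemma show that
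$$\text{reign }n\text{ contains at least }e^{M_n/4}\text{ hits on }a_n\text{, for all large }n.\tag{9}$$

Together these bounds give, for all large $n$,
$$cM_n\le\log M_{n+1}\le CM_n,\qquad cM_n\le\log t_{n+1}\le CM_n.\tag{10}$$
With these same constants, eventually $\log(\tfrac c2M_{n+1})\ge\tfrac c2M_n$ and $\log(2CM_{n+1})\le2CM_n$. Hence $\log^*M_n=n+O(1)$, and so $\log^*t_n=n+O(1)$.

**Part 2: the order of the leaders.** We show that $a_{n+1}\notin\{a_{n-K+2},\dots,a_n\}$ for large $n$. Otherwise $k:=a_{n+1}$ equals $a_{i-1}$ for some $i$ with $n-K+3\le i\le n$. Take the largest such $i$. The list $a_{i-1},\dots,a_n$ has at most $K-1$ entries, so some class $j$ is absent from it.

After time $t_1$, the only transfers not counted in some $V_l$ are those from $a_{l-1}$ to $a_l$ at the times $t_l$. The one at time $t_i$ takes at least $M_i-V_{i-1}$ from $k$ and does not involve $j$. Those at times $t_{i+1},\dots,t_n$ involve neither $j$ nor $k$. Since $R_{t_1}\le2BM_1$, just before round $t_{n+1}$ we have, everywhere on $Q$,
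$$z_j-z_k\ge M_i-C\Bigl(\sum_{l<i}M_l+\sum_{l\le n}V_l\Bigr)\ge\frac{M_i}2\ge n.$$
The last two inequalities hold for large $n$, by (8), (10) and $i\ge n-K$. The hit on $k$ at time $t_{n+1}$ therefore includes a transfer of at least $\eta e^n$ from $j\ne a_n$. This contradicts (8).

**Part 3.** A threshold falls only when it is positive, and rises only when it is at most one. Thus, under any policy,
$$-\eta_2\max_{i\le t}\Delta_i\le\tau_k^t\le1+\eta_2\max_{i\le t}\Delta_i.\tag{11}$$
A hit on the current leader has $\Delta_t\le K$, and $\Delta_{t_l}=1+M_l/\eta$. So $\tau_{a_n}^{t_n}\ge-CM_n$ for large $n$.

Consider a hit on $a_n$ in reign $n$. Its score is $p\ge1-Ke^{-M_n/2}$, and $\Delta_t=1/p$. If $\tau_{a_n}\le p$, the threshold rises by at least $\eta_2\alpha$. Otherwise it falls to a value of at least $p-(1-\alpha)/p$, which exceeds $\alpha/2$ for large $n$. By (9), the reign therefore ends with $\tau_{a_n}\ge\alpha/2$. This threshold then stays unchanged until the class becomes the leader again.

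By Part 2, for large $n$ every class other than $a_n$ has threshold at least $\alpha/2$ when the sets of reign $n$ are formed. Its score is at most $e^{-M_n/2}$, so $\widehat{\mathcal C}_t\subseteq\{a_n\}$.

Finally, $T_k/T\to\mathbb P(Y=k)>0$. Along the infinitely many $n$ with $a_n\ne k$, we have $\mathrm{Cvg}_k(t_{n+1})\le Ct_n/t_{n+1}\to0$. If $t_n<T\le t_{n+1}$ and $k\notin\{a_{n-1},a_n\}$, then $k$ has been covered at most $t_{n-1}$ times. By (10), $\log t_{n-1}\le C\log\log t_n$, which gives the last claim. ∎

### A.3. Proof of Theorem 3.3

Write $\ell_t=\ell_{t,Y_t}$. The lower bound $\pi_t(k)\ge\epsilon_{t,k}$ gives
$$\frac{G_{t,k}}{\pi_t(k)}\le4KB+\frac{2\ell_{t,k}}{\kappa\eta}.$$
The cross-entropy is convex in the last layer. Expanding (1) and averaging first over $A_t$, we obtain
$$\mathbb E\|W^t-W^*\|^2-\mathbb E\|W^{t-1}-W^*\|^2\le2\eta\,\mathbb E\ell_t^*-2\eta\Bigl(1-\frac1\kappa\Bigr)\mathbb E\ell_t+4KB\eta^2.$$
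All terms are finite by induction, because $\ell_t\le\log K+2\sqrt B\|W^{t-1}\|$. Summing over $t$ proves (5).

Now take $W^*=0$, so that $\ell_t^*=\log K$. If $\kappa>1$, then $\sum_{t\le T}\mathbb E\ell_t=O(T)$. If $\kappa=1$, then $\mathbb E\|W^t\|^2=O(t)$, so $\mathbb E\ell_t=O(\sqrt t)$.

If $\hat p_t(k)\ge1/2$, then $1/\pi_t(k)\le4$. Otherwise $G_{t,k}\ge1/4$, and $1/\pi_t(k)\le2K+8\ell_{t,k}/\eta$. Therefore
$$\mathbb E\Delta_t^2=\mathbb E[1/\pi_t(Y_t)]\le C(1+\mathbb E\ell_t).$$
So $\Sigma_T:=\sum_{t\le T}\mathbb E\Delta_t^2$ is $O(T)$ for $\kappa>1$ and $O(T^{3/2})$ for $\kappa=1$.

Following Wang & Qiao (2024), define the martingale
$$\mathcal M_T=\sum_{t\le T}\bigl(\Delta_{t,k}-\mathbb 1\{Y_t=k\}\bigr)\bigl(\alpha-\mathbb 1\{k\notin\widehat{\mathcal C}_t\}\bigr).$$
Telescoping (2) and using (11),
$$T_k\,\mathrm{CvgGap}_k(T)=\Bigl|\frac{\tau_k^T}{\eta_2}-\mathcal M_T\Bigr|\le\frac1{\eta_2}+\max_{t\le T}\Delta_t+|\mathcal M_T|.$$
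Each of the last two terms has second moment at most $\Sigma_T$, which gives the stated rates.

Moreover, $\Sigma_T=O(T^{3/2})$ implies $\sum_t\mathbb E\Delta_t^2/t^2<\infty$. Hence $\Delta_t/t\to0$ almost surely, and $\mathcal M_T/T\to0$ by the martingale strong law. So the gap tends to zero almost surely. ∎

### A.4. Proof of Theorem 3.4

Write $\ell_t=\ell_{t,Y_t}$ and $\rho_t=\|W^t\|$. The norms $\rho_t$ and $R_t$ are equivalent.

Choose $k$ and $v$ with $|z_k^{t-1}(v)|=R_{t-1}$. The set $\frac34v+\frac14Q$ has volume $4^{-d}$, and $|z_k^{t-1}|\ge R_{t-1}/2$ on it. The logits sum to zero, so at each point of this set some label has loss at least $R_{t-1}/2$. By Assumptions 1 and 2, there is $c_1>0$ with
$$\mathbb P(\ell_t\ge c_1\rho_{t-1}\mid\mathcal F_{t-1})\ge c_1.\tag{12}$$

**Part 1.** The argument is a pathwise form of the nonergodicity criterion of Kaplan (1979). Let $Z_t=\rho_t^2$. By (4) and subcriticality, $Z_t-Z_{t-1}\ge-C_0$ for a constant $C_0$. By (4) and (12),
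$$\mathbb E[Z_t-Z_{t-1}\mid\mathcal F_{t-1}]\ge c\,\mathbb E[\ell_t\mid\mathcal F_{t-1}]-C\ge c\rho_{t-1}-C.$$
Choose $v_0$ so that this drift is at least $1$ when $Z_{t-1}>v_0$. Let $\nu_T(I)$ be the fraction of times $t<T$ with $Z_t\in I$.

For each $N\ge v_0$ there is $N'>N$ such that $Z_{t-1}\le N$ implies $Z_t\le N'$. Clip $Z_t$ to $[v_0,N']$. The drift of the clipped process is

- at least $0$ when $Z_{t-1}\le v_0$ or $Z_{t-1}>N'+C_0$;
- at least $1$ when $v_0<Z_{t-1}\le N$;
- at least $-C_0$ otherwise.

The clipped process is bounded, so its average drift tends to zero almost surely. Thus
$$\nu_T(v_0,N]\le C_0\,\nu_T(N,N'+C_0]+o(1).$$
Apply this with $N_1=N$ and $N_{i+1}=N_i'+C_0$, and average over $i\le n$. The intervals on the right are disjoint, so $\limsup_T\nu_T(v_0,N]\le C_0/n$. Since $n$ is arbitrary, $\nu_T(v_0,N]\to0$ for every $N$.

By Lemma A.1, there is $n_0$ such that each visit to $[0,v_0]$ is followed within $n_0$ rounds by a visit to $(v_0,v_0']$, with conditional probability at least $c$. The martingale strong law, applied on each residue class modulo $n_0$, gives
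$$c\,\nu_T[0,v_0]\le n_0\,\nu_T(v_0,v_0']+o(1)\to0.$$
So $\rho_t$ exceeds any fixed level for a fraction of rounds tending to one.

By (12) and the martingale strong law, $\liminf_T\frac1T\sum_{t\le T}\min\{\ell_t,L\}\ge c_1L$ for every integer $L$. This proves Part 1.

**Part 2.** We use the following form of Lévy's zero–one law. For any events $E_i$, $\mathbb P(\bigcup_{i\ge t}E_i\mid\mathcal F_t)$ converges almost surely to the indicator that infinitely many $E_i$ occur. So if this conditional probability is at least a fixed $c>0$ infinitely often, then infinitely many $E_i$ occur.

Also, $\mathbb E[\Delta_i\mid\mathcal F_{i-1}]=1$. For any $\mathcal F_t$-measurable $n$, Markov's inequality gives
$$\mathbb P\Bigl(\sum_{t<i\le t+n}\Delta_i\le2n\Bigm|\mathcal F_t\Bigr)\ge\frac12.\tag{13}$$

*Step 1: the weights reach order $t$.* For Algorithm 1 with $0<\kappa<1$, we have $\pi_t(k)=(\kappa+o(1))\gamma_{t,k}\asymp1/\ell_{t,k}$ uniformly as $\ell_{t,k}\to\infty$. Call a hit *strong* if $\ell_t\ge c_1\rho_{t-1}$. By (4), (12) and $\ell_t\le C(1+\rho_{t-1})$, there is $\bar\rho$ such that, when $\rho_{t-1}\ge\bar\rho$, a strong hit

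- has conditional probability at least $c/\rho_{t-1}$;
- has $\Delta_t\ge c\rho_{t-1}$;
- gives $\rho_t\ge(1+c)\rho_{t-1}$.

In every round, $\rho_t^2\ge\rho_{t-1}^2-C_0$. After enlarging $\bar\rho$, it follows that
$$\mathbb E[\rho_t^{-1}\mid\mathcal F_{t-1}]\le\rho_{t-1}^{-1}-c\rho_{t-1}^{-2}\quad\text{when }\rho_{t-1}\ge\bar\rho.\tag{14}$$

Fix $N>\bar\rho$. Let $\sigma$ be the first time with $\rho_\sigma\ge N$, which is finite by Lemma A.1. By (14) and optional stopping, $\rho$ later drops below $\bar\rho$ with probability at most $\bar\rho/N$.

Let $f_i=1/\rho_{\sigma+i}$ before such a drop, and $f_i=0$ from the drop onward. By (14) and Jensen's inequality, $\mathbb Ef_{i+1}\le\mathbb Ef_i-c(\mathbb Ef_i)^2$. Hence $\mathbb Ef_i\le1/(ci)$, and Fatou's lemma gives $\liminf_iif_i<\infty$ almost surely. Letting $N\to\infty$ shows that $\limsup_t\rho_t/t>0$ almost surely.

*Step 2: a threshold reaches order $t$.* Fix $\varepsilon>0$. Suppose that $\rho_t\ge\varepsilon t$ with $t$ large, and consider the next $n=\lceil\rho_t\rceil$ rounds. In these rounds $\rho_i^2\ge\rho_t^2-C_0n\ge\rho_t^2/4$. On the event in (13), also $\rho_i\le C\rho_t$.

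Let $P$ be the conditional probability of a strong hit in these rounds. Summing the probabilities that the first one occurs in round $i$ gives
$$P\ge n\,\frac{c}{\rho_t}\Bigl(\frac12-P\Bigr).$$
So $P$ is bounded below by a positive constant. Such a hit has $\Delta_i\ge c\rho_t$ and occurs at a time $i\le(2+1/\varepsilon)\rho_t$.

By Step 1 and Lévy's law, applied for each rational $\varepsilon$, we get $\limsup_t\Delta_t/t>0$ almost surely. A hit moves one threshold by at least $\eta_2\min\{\alpha,1-\alpha\}\Delta_t$. So, almost surely, some class $k$ has $\limsup_t|\tau_k^t|/t>0$.

*Step 3: coverage cannot converge.* Suppose that $|\tau_k^t|\ge\varepsilon t>2$, and put $n=\lfloor\varepsilon t/(4\eta_2)\rfloor$. On the event in (13), the threshold moves by at most $\varepsilon t/2$ in the next $n$ rounds. Class $k$ then belongs to all of these prediction sets or to none of them.

By Step 2 and Lévy's law, almost surely this happens infinitely often, for some $k$ and some rational $\varepsilon>0$. If $\mathrm{CvgGap}_k(T)\to0$, the number of covered class-$k$ instances up to time $T$ is $(1-\alpha)\mathbb P(Y=k)T+o(T)$. The coverage within these windows, whose length is proportional to $t$, would then tend to $1-\alpha\notin\{0,1\}$. This is a contradiction. ∎

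### A.5. Proof of Proposition 4.1

Let $x_i$ be the value of $e^{z_1-z_2}$ after $i$ hits, all on class $1$. By (3), $x_0=1$ and $x_{i+1}=x_ie^{2\eta/x_i}$. Hence
$$1+2\eta i\le x_i\le1+2\eta e^{2\eta}i.$$
Put $\omega=\eta/\log(1/\eta)$. The odds that the next hit is on class $2$ are $\omega/x_i$. For fixed $b>1$, the first $\lfloor\eta^{-b}\rfloor$ hits are therefore all on class $1$ with probability
$$\prod_{i<\lfloor\eta^{-b}\rfloor}\Bigl(1+\frac{\omega}{x_i}\Bigr)^{-1}\longrightarrow e^{-(b-1)/2}\qquad(\eta\to0).$$
So, with probability tending to $e^{-3/4}-e^{-1}>0.104$, the first hit on class $2$ has index between $\eta^{-5/2}$ and $\eta^{-3}$ among all hits.

For small $\eta$, this hit has size at least $\eta^{-1/2}$. Both $g_0$ and the preceding value $R=\frac12\log x_i$ are $O(\log(1/\eta))$, so the hit is decisive. Up to that time, each round is a hit with conditional probability at least $1/2$. The hit therefore occurs within $3\eta^{-3}$ rounds, except on an event of probability $o(1)$. ∎
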